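\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dv}{\operatorname{div}}

\title{What Survives Training on Synthetic Data?\\ Language Model Collapse is Loop Erasure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical analyses of language model collapse usually fix one context and give it a fixed number of samples per generation. An autoregressive model writes its own contexts, so all of its conditional distributions evolve together. We solve this coupled problem for the tabular next-token predictor of \citet{seddik}, with any vocabulary and context length. A model retrained on $n$ of its own documents per generation ends up writing a single document. We prove that, for every $n$, this document is distributed exactly as the \emph{loop erasure} of a real one. With several prompts, the surviving documents are the branches of a random spanning tree. We also show that the worst-case expected time for all contexts to collapse is $(8+o(1))\,n\log L$, where $L$ is the mean document length. The constant $8$ is sharp, and the number of contexts plays no role. For memoryless sources we deduce a sharp threshold in the context length, below which the survivor is shorter than real text by a power of $L$. Finally, keeping the real corpus bounds the drift of whole documents, whatever the amount of synthetic data.
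\end{abstract}

\section{Introduction}

A generative model that is repeatedly trained on its own output loses diversity, a phenomenon known as \emph{model collapse} \citep{shumailov}. \citet{seddik} studied it for a next-token predictor with one free distribution per context. They fix a context and resample its next token a fixed number of times per generation. The distribution then becomes a Dirac mass, and each token wins with its original probability. They leave total collapse over all contexts as an open problem.

This problem cannot be reduced to the single-context one. Fit a bigram model to the sentence ``the cat sat on the mat''. After ``the'', the tokens ``cat'' and ``mat'' are equally likely, so the single-context theory predicts that each wins half of the time. Yet if the model is retrained on its own complete sentences, ``mat'' always wins and the model ends up writing ``the mat''. The number of samples that a context receives is random and unbounded, and it depends on the tokens drawn there and at every other context. This feedback changes both the limit and the speed of collapse.

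We determine both.
\begin{itemize}
\item \emph{The limit.} Draw one document from the original model. Whenever a context recurs, delete the text written since its earlier occurrence. The result has exactly the law of the document that survives recursive training (Theorem~\ref{thm:limit}). This follows from a conservation law that holds at every generation.
\item \emph{The speed.} With $n$ documents per generation and initial mean length $L$, a context can receive about $nL$ samples. Single-context reasoning then suggests that collapse may take order $nL$ generations. The true worst case is $(8+o(1))\,n\log L$ (Theorem~\ref{thm:time}).
\end{itemize}
As a complement, we show that keeping $N$ real documents bounds the expected document-level KL drift by $4d/N$, where $d$ is the number of fitted parameters (Theorem~\ref{thm:real}).

\paragraph{Related work:}
The single-context recursion is the Wright--Fisher model, whose fixation time is of the order of the sample size \citep{kimura}. \citet{suresh} obtained rates at which individual symbols are forgotten. Their theory of discrete distributions covers unigrams, and they study longer contexts by simulation. \citet{crutchfield} introduced the repeated re-estimation of finite-state sources under the name structural drift, and simulated it on small machines. \citet{riis} identified the infinite-corpus fixed points of recursive $n$-gram training with a polytope of circulations whose vertices are simple cycles. His finite-sample drift theorem concerns unigrams. These works do not give the law of the limit, or a general collapse time, for a model with memory. The stabilizing effect of real data is known in other settings \citep{bertrand,gerstgrasser}.

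The combinatorial tools behind Theorem~\ref{thm:limit} are classical. Loop-erased walk is due to \citet{lawler}, and its link with spanning trees to \citet{pemantle} and \citet{wilson}. We encode a corpus by its exit sequences, as in the BEST theorem \citep{best} and the formula of \citet{whittle} for transition counts. \citet{hu} use this encoding to compute the law of a tree given the transition counts, and Lemma~\ref{lem:tree} is a version of their argument. What is new is that it yields a family of martingales for recursive training that determines the limit. For Theorem~\ref{thm:time}, the main new step is a potential function that contracts at each context whatever happens elsewhere. \citet{suresh} used a square-root moment in a similar spirit for Gaussian variances.

Section~\ref{sec:setup} defines the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:examples} applies them to the choice of context length. Section~\ref{sec:conclusion} discusses their scope. The proofs are in the appendices.

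\section{Theoretical Setup}\label{sec:setup}

\subsection{Autoregressive Language Model}

The vocabulary consists of $s$ ordinary tokens and an end token. A \emph{context} is the string of the last $\ell$ tokens, or of all tokens so far if there are fewer. Let $V$ be the set of contexts. We regard a context--token pair $e$ as an \emph{edge} from that context to the updated one, or to a sink $\partial$ if the token is the end token. Our three theorems use only this finite directed multigraph, so they hold for any deterministic finite-state update rule.

A \emph{model} $p$ gives a probability distribution on the edges leaving each context. A \emph{document} $X$ with prompt $x$ is a path from $x$ to $\partial$ sampled from $p$, and $|X|$ is its number of edges. We assume that documents end almost surely from every context. Equivalently, $I-P$ is invertible, where $P$ is the substochastic transition matrix on $V$.

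Given a corpus of documents, let $c(e)$ count the uses of the edge $e$ and $c(x)$ the visits to the context $x$. As in \citet{seddik}, minimizing the cross-entropy gives
\[
\hat p(e)=\frac{c(e)}{c(x)}\qquad\text{for $e$ leaving $x$.}
\]
At unseen contexts we let $\hat p$ emit the end token. This convention does not matter, because generation from a prompt of the corpus never reaches an unseen context. Hence every learner with context length $\ell$ that attains the smallest possible training loss produces the same process.

The \emph{loop erasure} $\LE(X)$ is obtained by erasing the cycles of $X$ in the order in which they close. Equivalently, start at the prompt and always follow the edge by which $X$ left the current context for the last time.

A \emph{tree} $t$ is a choice of one outgoing edge $t(x)$ at every $x\in V$ that creates no cycle. Its weight is $p(t)=\prod_x p(t(x))$. The matrix-tree theorem \citep[see][]{pitman} states that, for $U\subseteq V$, the principal minor $\det(I-P)_U$ is the total weight of the cycle-free choices of one outgoing edge at each $x\in U$. The \emph{tree law} of $p$ gives $t$ probability $p(t)/\det(I-P)$.

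\subsection{Recursive Training}

Fix prompts $o_1,\dots,o_n\in V$, with repetitions allowed, and let $O$ be the set they form. The \emph{single-prompt} case $O=\{o\}$ includes generation from the empty context. Starting from $p^{(0)}=p$, we study the document versions of the two scenarios of \citet{seddik}.
\begin{itemize}
\item \emph{Fully Synthetic:} $p^{(m+1)}$ is fitted to $n$ independent documents from $p^{(m)}$, with prompts $o_1,\dots,o_n$.
\item \emph{Partially Synthetic:} $p^{(1)}$ is fitted to $N$ real documents. For $m\ge1$, $p^{(m+1)}$ is fitted to the same real documents together with $n$ independent documents from $p^{(m)}$.
\end{itemize}
Real text need not be Markovian. In the first scenario, $p$ may be the model fitted to an arbitrary real corpus.

\begin{definition}[Total Collapse over All Contexts]
The collapse time $T$ is the first $m\ge0$ such that $p^{(m)}$ is a Dirac mass at every context it can reach from $O$. We write $\Gamma_o$ for the only document that $p^{(T)}$ generates from $o$, and $\Gamma=(\Gamma_o)_{o\in O}$.
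\end{definition}

In the Fully Synthetic scenario, every generation after $T$ writes the same documents $\Gamma$.

\section{Main Results}\label{sec:main}

For a tree $t$, let $t[O]$ be the family of its paths from the prompts to $\partial$. Let $W_p$ be the distribution of $t[O]$ under the tree law of $p$.

\subsection{\textit{Fully Synthetic:} The limit of collapse}

\begin{theorem}[Collapse is Loop Erasure]\label{thm:limit}
Consider the Fully Synthetic setting, with any model $p$, any $n\ge1$ and any prompts.
\begin{enumerate}
\item For every $m\geq 0$, $\ \E[W_{p^{(m+1)}}\mid p^{(m)}]=W_{p^{(m)}}$.
\item Almost surely $T<\infty$, and $\Gamma$ has law $W_p$. That is, if $\gamma=t[O]$ for some tree $t$, then
\begin{equation}\label{eq:law}
\PP(\Gamma=\gamma)=\frac{\det(I-P)_{V\setminus\gamma}}{\det(I-P)}\prod_{e\in\gamma}p(e).
\end{equation}
Here $V\setminus\gamma$ is the set of contexts that $\gamma$ avoids, and each edge of $\gamma$ is counted once.
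\item For each $o\in O$, $\Gamma_o$ has the law of $\LE(X)$, where $X$ is a document from $p$ with prompt $o$.
\end{enumerate}
\end{theorem}

If no context can recur, then $\LE(X)=X$. For one-token documents this recovers Proposition~1 of \citet{seddik}. In general, the theorem has the following consequences.
\begin{itemize}
\item \underline{Effect of the sample size:} The law of the limit does not depend on $n$. Since $\Gamma_o$ never repeats a context, and $\LE(X)=X$ unless $X$ does, the total variation distance between their laws is
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(\Gamma_o,X)=\PP(X\text{ repeats a context}).
\end{equation}
This bias remains however large $n$ is, and averaging over training runs does not remove it.
\item \underline{Effect on frequent phrases:} Collapse affects the head of the distribution as well as the tails. The expected count of an edge $e$ is the same at every finite generation (Lemma~\ref{lem:counts}). In the limit, its expected count per document drops to $\PP(e\in\LE(X))\le1$.
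\item \underline{Effect of the prompts:} If every context is a prompt, the collapsed model is a random tree. Its law is that of independent single-context limits conditioned on creating no cycle. That event has probability $\det(I-P)$, which can be arbitrarily small.
\end{itemize}

\subsection{\textit{Fully Synthetic:} The speed of collapse}

Let $L=\E|X|$ under $p$, and let $S_0=\sum_\gamma W_p(\gamma)^2$. Define
\[
\lambda_n=\frac{1-1/(4\sqrt n)}{8n+64n/\log_2(2n)+28},
\qquad\text{so that}\qquad \lambda_n=\frac{1+o(1)}{8n}.
\]

\begin{theorem}[Time to Total Collapse]\label{thm:time}
Consider the Fully Synthetic setting with a single prompt.
\begin{enumerate}
\item For every model, every $n\ge1$ and every $m\ge0$,
\begin{equation}\label{eq:tail}
\PP(T>2n+m)\le 84\,L\,e^{-\lambda_n m}.
\end{equation}
\item The expected collapse time satisfies
\begin{equation}\label{eq:mean}
n(1-S_0)\le\E[T]\le 2n+1+\frac{1+\log(84L)}{\lambda_n}.
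\end{equation}
\item As $\min(n,L)\to\infty$, the supremum of $\E[T]$ over all vocabularies, context lengths and models of mean length at most $L$ is
\[
(8+o(1))\,n\log L .
\]
Bigram models attain this asymptotic value.
\end{enumerate}
\end{theorem}

\begin{itemize}
\item \underline{Documents set the time scale:} The collapse time is linear in the number of documents and at most logarithmic in their length. The upper bounds involve neither $s$ nor $\ell$, and they need no mixing assumption.
\item \underline{Runs that collapse late are repetitive:} Let $\Delta_m$ be the mean number of tokens that loop erasure removes from a document of $p^{(m)}$. Theorem~\ref{thm:limit} and Lemma~\ref{lem:counts} give $\E\Delta_m=\Delta_0$, while $\Delta_m=0$ after collapse. So if $\Delta_0>0$,
\[
\E[\Delta_{2n+m}\mid T>2n+m]\ \ge\ \frac{\Delta_0}{84L}\,e^{\lambda_nm}.
\]
Typical runs lose all their loops. The remaining runs produce, on average, exponentially long repetitions.
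\end{itemize}

\subsection{\textit{Partially Synthetic:} Keeping the real corpus}

Let $\KL(p'\|p)$ denote the divergence between the laws of whole documents. Let $d$ be the number of distinct edges in the real corpus minus its number of distinct contexts. This is the number of free parameters of a model supported on those edges.

\begin{theorem}[Model Deviation]\label{thm:real}
Consider the Partially Synthetic setting with a single prompt and any fixed real corpus of $N$ documents. For all $n,m\ge1$,
\[
\E\,\KL\big(p^{(m)}\,\|\,p^{(1)}\big)\le\frac{4d}{N}.
\]
\end{theorem}

For large vocabularies, the sufficient condition of \citet{seddik} for a small deviation at one context takes $n$ logarithmic in $N$. Theorem~\ref{thm:real} controls all contexts jointly and places no restriction on $n$.

\section{Examples: The Role of the Context Length}\label{sec:examples}

Consider a memoryless source. At each step it ends the document with probability $1/L$, and otherwise draws a token from a distribution $q$ that is not a Dirac mass. We generate from the empty context. Every context length represents this source exactly, but the outcome of recursive training depends on $\ell$.

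For $\ell=1$, formula \eqref{eq:law} takes a simple form. The denominator is $1/L$. The minor in the numerator is the probability that the next token either ends the document or already occurs in $\gamma$. Thus $\Gamma$ is distributed as a real document cut just before its first repeated token.

For general $\ell$, let $H_2=-\log\sum_kq_k^2$ be the collision entropy, and put $M=e^{\ell H_2/2}$.

\begin{proposition}[Context Length Threshold]\label{prop:context}
In the Fully Synthetic setting, for every $n$ and with an absolute constant $C$,
\[
d_{\mathrm{TV}}(\Gamma,X)\le\frac{\ell L}{M}+\frac{L^2}{M^2},
\qquad
\E|\Gamma|\le C\,\ell M\log(2\ell M).
\]
In particular, fix $q$ and let $\ell\sim\theta\cdot2\log L/H_2$ as $L\to\infty$. If $\theta>1$, then $d_{\mathrm{TV}}(\Gamma,X)\to0$. If $0<\theta<1$, then $\E|\Gamma|\le L^{\theta+o(1)}$ and $d_{\mathrm{TV}}(\Gamma,X)\to1$.
\end{proposition}

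A long context therefore protects the surviving text even when it is useless for prediction.

\section{Discussions \& Conclusion}\label{sec:conclusion}

When a tabular language model generates its own contexts, recursive training erases the loops of the original text. It does so within about $8n\log L$ generations, and this is sharp in the worst case. The limit is biased although every training step preserves expected counts.

Like the analysis of \citet{seddik}, ours isolates statistical error. It assumes exact fitting, exact sampling, and documents that run until their end token. It does not cover smoothing, restricted parameter sharing, or truncation at a fixed length. In particular, the fixed-length strings of \citet{crutchfield} define a different process, which can end in a periodic text. It would be interesting to know how much of the conservation law in Theorem~\ref{thm:limit} persists in these settings.

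\appendix

\section{Technical Lemmas}

\subsection{Two conservation laws}

Read the documents $X_1,\dots,X_n$ of a corpus in order. Let $\tau(x)$ be the last edge used to leave $x$, or the end-token edge if $x$ is unseen.

\begin{lemma}\label{lem:tree}
Let the corpus be sampled from $p$ with prompts $o_1,\dots,o_n$. Then:
\begin{enumerate}
\item[(a)] given the counts $c$, $\tau$ has the tree law of $\hat p$;
\item[(b)] unconditionally, $\tau[O]$ has law $W_p$.
\end{enumerate}
\end{lemma}

\begin{proof}
An \emph{array} $\omega=(\omega_x)_{x\in V}$ assigns to each context a finite, possibly empty, word of edges leaving it. Its weight is the product of $p(e)$ over all its letters. Its divergence $\dv\omega(x)$ is the length of $\omega_x$ minus the number of letters of $\omega$ that point to $x$. For $g\in\mathbb Z_{\ge0}^V$, let $Z(g)\in[0,\infty]$ be the total weight of the arrays of divergence $g$.

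\emph{Reading a document.} Take an array of divergence $g+\delta_x$, where $g\ge0$. Start at $x$, and repeatedly delete the first letter of the word at the current context and move along that letter. When the walk is at $y\in V$, the remaining array has divergence $g+\delta_y$, so its word at $y$ is nonempty. The walk therefore reaches $\partial$ and leaves an array of divergence $g$. Prepending the exits of the walk reverses this operation.

We obtain a weight-preserving bijection between arrays of divergence $g+\delta_x$ and pairs made of a document from $x$ and an array of divergence $g$. The documents from $x$ have total weight one, so
\begin{equation}\label{eq:Z}
Z(g)=Z(0)\qquad\text{for all }g\ge0 .
\end{equation}

\emph{Reading a corpus.} Let $\mathbf n=\sum_i\delta_{o_i}$. From an array of divergence $\mathbf n$, we can read documents from $o_1,\dots,o_n$ in turn, leaving a remainder of divergence zero.

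If the remainder is empty, each last letter points to $\partial$ or to a context whose last visit comes later. The last letters then contain no cycle. If the remainder is nonempty, each of its letters points to a context where its word is nonempty, because its divergence is zero. To see that no letter points to $\partial$, note that the number of such letters is the sum of the divergences. The last letters of the remainder thus contain a cycle, and they are also last letters of the original array.

Hence corpora correspond bijectively to arrays of divergence $\mathbf n$ whose last letters contain no cycle.

(a) All corpora with counts $c$ are equally likely. Let $t$ be a tree that uses the end token at unseen contexts. By the bijection, the number of these corpora with $\tau=t$ is
\[
\prod_{x:\,c(x)>0}\frac{c(x)!}{\prod_{e\text{ leaving }x}c(e)!}\cdot\frac{c(t(x))}{c(x)} .
\]
As a function of $t$, this is proportional to $\hat p(t)$.

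(b) Suppose first that $O=V$, so that $\mathbf n\ge1$ everywhere. View a tree $t$ as an array of one-letter words, and note that $\dv t\le1$. Deleting last letters maps the corpora with $\tau=t$ bijectively onto all arrays of divergence $\mathbf n-\dv t\ge0$. By \eqref{eq:Z}, $\PP(\tau=t)=p(t)Z(0)$. So $Z(0)$ is finite and $\tau$ has the tree law of $p$.

For general $O$, insert one independent document from every context at the \emph{front} of the corpus. This does not change $\tau$ at the contexts seen in the original corpus. The paths $\tau[O]$ stay among those contexts, so they are unchanged. The previous case applies to the enlarged corpus.
\end{proof}

\begin{lemma}\label{lem:counts}
Let $\hat p$ be fitted to a corpus with counts $c$. A corpus sampled from $\hat p$ with the same prompts has expected counts $c$.
\end{lemma}

\begin{proof}
Every context has a path to $\partial$ of positive $\hat p$-probability, so $I-\hat P$ is invertible. The row vector of expected visits is the unique solution of $g=\mathbf n+g\hat P$. Each visit in the original corpus starts a document or follows an edge, so $(c(x))_x$ solves the same equation. Multiplying by $\hat p(e)$ gives the edge counts.
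\end{proof}

\subsection{Contraction at a single context}

In this subsection, training is Fully Synthetic with a single prompt. For a set $A$ of edges, let $u_m(A)$ be the expected number of uses of $A$ in one document from $p^{(m)}$. By Lemma~\ref{lem:counts}, $u_{m+1}(A)$ is the average number of uses in the $n$ documents drawn from $p^{(m)}$. In particular, $u_m(A)$ is a nonnegative martingale.

\begin{lemma}\label{lem:ext}
For every set $A$ of edges, $\PP\big(u_{m+n}(A)>0\mid p^{(m)}\big)\le6\,u_m(A)$.
\end{lemma}

\begin{proof}
It suffices to take $m=0$. Write $u_j=u_j(A)$ and use the convention $0^0=1$. Let $\theta\in[0,1]$. A nonnegative integer variable $\nu$ of mean $u\le1/2$ satisfies
\[
\E(1-\theta)^\nu\ge1-\theta u\ge(1-\theta/2)^{2u}=(1-\theta+\theta^2/4)^u,
\]
by the two forms of Bernoulli's inequality. Put $\theta_0=1$ and $\theta_{k+1}=\theta_k-\theta_k^2/4$. Then $1/\theta_{k+1}\ge1/\theta_k+1/4$, so $\theta_n\le4/(n+4)$.

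By the display, $(1-\theta_{n-j})^{nu_j}$, for $0\le j\le n$, is a submartingale when stopped at the first $j$ with $u_j>1/2$. Such a $j$ exists with probability at most $2u_0$, by the maximal inequality. The process is bounded by one, and at $j=n$ it equals $\mathbf 1\{u_n=0\}$. Therefore
\[
\PP(u_n=0)+2u_0\ge\Big(\frac n{n+4}\Big)^{nu_0}\ge e^{-4u_0}\ge1-4u_0 .\qedhere
\]
\end{proof}

For $\xi,\eta\ge0$, define $R(0,0)=0$ and otherwise
\[
R(\xi,\eta)=\frac{\xi+\eta}4+\frac{\xi\eta}{\xi+\eta}
=\frac{\xi+\eta}2-\frac{(\xi-\eta)^2}{4(\xi+\eta)} .
\]
This function is concave and homogeneous of degree one, and $R\ge\sqrt{\xi\eta}$ by the AM--GM inequality. Suppose that $\xi,\eta$ are random, with mean one and finite third moments, and that $\sigma^2=\E(\xi-\eta)^2>0$. Then the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:R}
\E R(\xi,\eta)\le1-\frac{\sigma^4}{4\,\E[(\xi-\eta)^2(\xi+\eta)]} .
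\end{equation}

Our potential function is
\[
\Phi(a,b)=\min\big\{\sqrt{ab},\,f(a+b)\big\},
\qquad
f(u)=\begin{cases}\frac{\sqrt6}4\,u,&0\le u\le4/3,\\[2pt] \sqrt{u-2/3},&u\ge4/3.\end{cases}
\]
The function $f$ is increasing and concave, and $f(u)\le\sqrt u$. Hence $\Phi$ is concave. Its first term measures competition between tokens. Its second term takes over when a context is visited many times per document, where the total count itself fluctuates.

\begin{lemma}\label{lem:contract}
Split the edges leaving a context $x$ into two sets $A$ and $B$. Put $\Phi_m=\Phi(u_m(A),u_m(B))$ and $\kappa=1-1/(4\sqrt n)$. Then
\[
\E[\Phi_{m+1}^\kappa\mid p^{(m)}]\le e^{-\lambda_n}\,\Phi_m^\kappa .
\]
\end{lemma}

\begin{proof}
Condition on $p^{(m)}$. Write $a=u_m(A)$, $b=u_m(B)$ and $u=a+b$, and use primes for generation $m+1$. If $ab=0$, both sides vanish, so assume $ab>0$. Let $h$ be the probability that a document visits $x$. Set
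\[
K=\tfrac14\log_2(2n),\qquad r=\frac1{8n+16n/K+28},\qquad\text{so that }\lambda_n=\kappa r .
\]
By Jensen's inequality, the bound $\E\Phi'\le(1-r)\Phi$ implies the lemma. We prove this bound in Cases 2 and 3, and treat Case 1 directly.

\medskip
\emph{Case 1: $nh\le K$.} Here $h\le1/2$, so
\[
\PP(u'=0)=(1-h)^n\ge4^{-nh}\ge(2n)^{-1/2}.
\]
Concavity gives $\E\Phi'\le\Phi$. By H\"older's inequality,
\[
\E(\Phi')^\kappa\le(\E\Phi')^\kappa\,\PP(u'>0)^{1-\kappa}
\le\Phi^\kappa e^{-1/(4\sqrt2\,n)}\le\Phi^\kappa e^{-\lambda_n}.
\]

\emph{Case 2: $nh>K$ and $\sqrt{ab}\le f(u)$.} Then $ab\le u$, so $w:=1/a+1/b\ge1$. Give the $i$th visit of a document to $x$ the mark $z_i=1/a$ if it leaves through $A$, and $z_i=-1/b$ otherwise. For a function $g$ of the mark, put
\[
\langle g\rangle=\E\sum_ig(z_i)=a\,g(1/a)+b\,g(-1/b),
\qquad
[g]=\frac1h\,\E\sum_{i\text{ not last}}g(z_i).
\]
At each return to $x$, the document starts afresh from $x$. The strong Markov property therefore gives
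\begin{equation}\label{eq:markov}
\E\sum_{i<j}g_1(z_i)g_2(z_j)=[g_1]\langle g_2\rangle,
\qquad
\E\sum_{i<j<k}g_1(z_i)g_2(z_j)g_3(z_k)=[g_1][g_2]\langle g_3\rangle .
\end{equation}
Directly from the definitions,
\[
\langle z\rangle=0,\quad\langle|z|\rangle=2,\quad\langle z^2\rangle=w,\quad
\big|\langle z|z|\rangle\big|\le w,\quad\langle|z|^3\rangle\le w^2,\quad
[|z|]\le\frac2h,\quad[z^2]\le\frac wh .
\]
Since $\langle z\rangle=0$, the number $-[z]$ is the mean of the last mark given that $x$ is visited. Hence $|[z]|\le w$.

Let $D=\sum_iz_i$ and $S=\sum_i|z_i|$. Expand their products according to which indices coincide, apply \eqref{eq:markov}, and drop the terms containing $\langle z\rangle$. This gives $\E D=0$, $\E S=2$, $\E D^2=w$ and
\begin{align*}
\E[D^2S]&=\langle|z|^3\rangle+[z^2]\langle|z|\rangle+[|z|]\langle z^2\rangle
+2[z]\langle z|z|\rangle+2[z]^2\langle|z|\rangle\\
&\le7w^2+4w/h .
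\end{align*}
Put $\xi=a'/a$ and $\eta=b'/b$. The pair $(\xi-\eta,\xi+\eta)$ is the average of $n$ independent copies of $(D,S)$. Thus $\sigma^2=w/n\ge1/n$ and
\[
\E[(\xi-\eta)^2(\xi+\eta)]=\frac{\E[D^2S]+2(n-1)w}{n^2}
\le2\sigma^2+7\sigma^4+\frac{4\sigma^2}K .
\]
We have $\Phi=\sqrt{ab}$ and $\Phi'\le\sqrt{a'b'}$. So \eqref{eq:R} yields
\[
\frac{\E\Phi'}\Phi\le1-\frac1{(8+16/K)/\sigma^2+28}\le1-r .
\]

\emph{Case 3: $f(u)<\sqrt{ab}$.} Then $f(u)<u/2$. Since $f(u)/u$ is nonincreasing and $f(3)>3/2$, we have $u>3$. Put $v=u-2/3>7/3$, so that $\Phi=\sqrt v$.

The number $\nu$ of visits to $x$ in one document has tail $\PP(\nu>k)=h(1-h/u)^k$ for $k\ge0$. Let $\tilde\nu\ge1$ be geometric, with tail $(1-1/u)^k$. Both tails sum to $u$, and the ratio of the first to the second is nondecreasing in $k$. It follows that $\E(\nu-j)_+\ge\E(\tilde\nu-j)_+$ for all $j\geq 0$, so $\nu$ dominates $\tilde\nu$ in convex order. Replacing the $n$ summands of $u'$ one at a time gives
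\[
\E\Phi'\le\E f(u')\le\E f(\tilde u),
\]
where $\tilde u\ge1$ is the average of $n$ independent copies of $\tilde\nu$.

We claim that
\begin{equation}\label{eq:major}
f(y)\le R(y-2/3,\,v)/\sqrt v\qquad\text{for all }y\ge1 .
\end{equation}
For $y\ge4/3$, this is the inequality $R(\xi,\eta)\ge\sqrt{\xi\eta}$. On $[1,4/3]$ the left side is linear and the right side is concave, so it remains to check $y=1$. There the right side equals $\zeta/2+1/(6\zeta)$, where $\zeta=(v+1/3)/(2\sqrt v)\ge0.87$. It therefore exceeds $0.62$, while $f(1)=\sqrt6/4<0.62$. This proves \eqref{eq:major}.

Take $\xi=(\tilde u-2/3)/v$ and $\eta=1$. The variable $\tilde\nu$ has variance $u(u-1)$ and third central moment $u(u-1)(2u-1)$. As $u>3$,
\[
\sigma^2=\frac{u(u-1)}{nv^2}\ge\frac1n,
\qquad
\E[(\xi-1)^2(\xi+1)]=\sigma^2\Big(2+\frac{2u-1}{nv}\Big)\le\sigma^2\Big(2+\frac3n\Big).
\]
By \eqref{eq:major} and \eqref{eq:R},
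\[
\frac{\E\Phi'}{\Phi}\le\E R(\xi,1)\le1-\frac1{8n+12}\le1-r.\qedhere
\]
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proofs for the Fully Synthetic Case}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:tree}, the conditional law of $\tau[O]$ given the counts is $W_{\hat p}$, and its unconditional law is $W_p$. Thus $\E W_{\hat p}=W_p$. Applying this to $p^{(m)}$ proves part 1.

The count vectors of the successive corpora form a Markov chain on a countable set. By Lemma~\ref{lem:counts}, each coordinate is a nonnegative integer-valued martingale. The chain is therefore eventually constant almost surely. A nonabsorbing state is almost surely left after each visit, so the final state is absorbing.

In an absorbing state, the next corpus has deterministic counts. Its documents are independent, so each of them has deterministic counts. Their lengths are then bounded, so no cycle of positive probability is reachable and no document visits a context twice. If a reachable context had two possible edges, the count of either one would be random in some document. Hence the model has collapsed, and $T<\infty$.

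For $m\ge T$ we have $W_{p^{(m)}}=\delta_\Gamma$. Part 1 and bounded convergence give
\[
\PP(\Gamma=\gamma)=\lim_{m\to\infty}\E W_{p^{(m)}}(\gamma)=W_p(\gamma).
\]
A tree containing $\gamma$ is specified by a cycle-free choice of edges on $V\setminus\gamma$. The matrix-tree theorem now gives \eqref{eq:law}, which proves part 2.

In particular, $\Gamma_o$ has the law of the path from $o$ in a random tree. Apply Lemma~\ref{lem:tree}(b) to a corpus made of one document $X$ with prompt $o$. In that corpus $\tau[\{o\}]=\LE(X)$, which proves part 3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{Part 1.} Fix a context $x$ and a split $A,B$ of its outgoing edges. Write $a_j=u_j(A)$, $b_j=u_j(B)$ and $u_j(x)=a_j+b_j$. For $y=\min(a,b,1)$, we have $\sqrt{ab}\ge y$ and $f(a+b)\ge f(2y)\ge yf(2)\ge y$. Also $\Phi(a,b)\le a+b$. Therefore
\[
\min(a,b,1)\le\Phi(a,b)^\kappa\le\mathbf 1\{a+b>0\}+a+b .
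\]
By the upper bound and Lemma~\ref{lem:ext}, $\E\Phi_n^\kappa\le7u_0(x)$. Apply Lemma~\ref{lem:contract} for the next $m$ generations. Then apply Lemma~\ref{lem:ext} to whichever of $A$ and $B$ has the smaller count at time $n+m$. This gives
\[
\PP(a_{2n+m}b_{2n+m}>0)\le6\,\E\min(a_{n+m},b_{n+m},1)
\le6\,\E\Phi_{n+m}^\kappa\le42\,u_0(x)\,e^{-\lambda_nm}.
\]
A uniformly random split separates two given edges with probability $1/2$. Averaging over splits, the probability that $x$ is reachable and has two possible edges under $p^{(2n+m)}$ is at most $84\,u_0(x)e^{-\lambda_nm}$. Summing over $x$ proves \eqref{eq:tail}, because $\sum_xu_0(x)=L$.

\medskip
\emph{Part 2.} The upper bound follows from
\[
\E T\le2n+\sum_{m\ge0}\min(1,84Le^{-\lambda_nm})
\]
by comparing the sum with an integral.

For the lower bound, note that $\tau[\{o\}]=\LE(X_n)$. By Lemma~\ref{lem:tree}(a) and the symmetry of the documents, $W_{\hat p}$ is the conditional expectation, given the counts, of $\frac1n\sum_i\delta_{\LE(X_i)}$. Jensen's inequality gives
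\[
\E\|W_{\hat p}\|_2^2\le\frac1n+\Big(1-\frac1n\Big)\|W_p\|_2^2 .
\]
Iterating, we get
\[
\PP(T>m)\ge1-\E\|W_{p^{(m)}}\|_2^2\ge(1-1/n)^m(1-S_0).
\]
Summing over $m\geq0$ completes the proof of \eqref{eq:mean}.

\medskip
\emph{Part 3.} The upper bound follows from \eqref{eq:mean}. For the lower bound, take a bigram model on $k=\lfloor(L-1)/2\rfloor$ tokens. A document starts with token $1$. After token $i$, it repeats $i$ with probability $1/2$ and otherwise emits $i+1$, where $k+1$ denotes the end token. The mean length is $2k+1\le L$.

Every corpus uses each forward edge exactly $n$ times. Let $Y_m$ be $n$ times the expected number of repeats of a given token in one document from $p^{(m)}$. The $k$ processes so defined are independent and identically distributed, and $Y_0=n$. Given $Y_m$, the variable $Y_{m+1}$ is a sum of $n$ independent geometric variables on $\{0,1,\dots\}$, each of mean $Y_m/n$. Equivalently,
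\[
Y_{m+1}\sim\mathrm{Poisson}(G_{m+1}Y_m),
\]
where the $G_j$ are independent Gamma variables of shape $n$ and rate $n$. This is a branching process in a random environment. We use the standard second-moment bound and change of measure for such processes \citep{agresti,geiger}.

Let $\Pi_j=G_1\cdots G_j$. Given the environment, $Y_m/\Pi_m$ is a martingale with mean $n$ and variance $n\sum_{j=1}^m\Pi_j^{-1}$. The Cauchy--Schwarz inequality gives
\[
\PP(Y_m>0)\ge\E\,\frac1{1+\frac1n\sum_{j=1}^m\Pi_j^{-1}}
=\beta^m\,\widetilde\E\,\frac{\Pi_m^{-1/2}}{1+\frac1n\sum_{j=1}^m\Pi_j^{-1}} .
\]
Here $\beta=\E\sqrt{G_1}$, and under $\widetilde\E$ the $G_j$ are independent with shape $n+1/2$ and rate $n$. Stirling's expansion gives $\log\beta=-1/(8n)+O(n^{-2})$. Under the new measure, $\log G_j$ has mean $\psi(n+1/2)-\log n=O(n^{-2})$ and variance $\psi'(n+1/2)\le1/n$, where $\psi$ is the digamma function.

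Take $m=n\rho$ with $\rho$ a positive integer. By Kolmogorov's inequality, with probability at least $3/4$ under the new measure,
\[
\max_{j\le m}|\log\Pi_j|\le2\sqrt\rho+O(\rho/n).
\]
Restricting the expectation to this event yields
\[
\PP(Y_{n\rho}>0)\ge\exp\!\big(-\rho/8-O(\rho/n+\sqrt\rho)\big),
\]
with absolute implied constants.

Fix $\delta\in(0,8)$ and let $\rho=\lfloor(8-\delta)\log k\rfloor$. Then $k\,\PP(Y_{n\rho}>0)\to\infty$ as $\min(n,k)\to\infty$. By independence, with probability tending to one, some token can still repeat at generation $n\rho$, and so $T>n\rho$. Since $\delta$ is arbitrary, the lower bound follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:context}]
Realize $X$ as an i.i.d.\ token sequence cut at an independent geometric time. Only contexts of full length $\ell$ can recur. Two disjoint windows of length $\ell$ agree with probability $M^{-2}$. Two windows at shift $j<\ell$ agree exactly when their union is constant on each residue class modulo $j$. Each class has some size $i\ge2$, and $\sum_kq_k^i\le\|q\|_2^i$. So these windows agree with probability at most $\|q\|_2^{\ell+j}\le1/M$. In expectation, $X$ contains at most $L^2$ pairs of windows, of which at most $\ell L$ overlap. The first bound now follows from \eqref{eq:tv}.

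For the second bound, write $P=(1-1/L)Q$. The matrix $Q$ is stochastic and $Q^\ell$ has identical rows. Its eigenvalues are thus $1,0,\dots,0$, and $\det(I-P)=1/L$. In \eqref{eq:law}, this cancels the probability of the end token. The minor in the numerator is at most one, by the matrix-tree theorem. Summing over documents that repeat no context gives
\[
\PP(|\Gamma|=j+1)\le\PP\big(\lfloor j/\ell\rfloor\text{ independent blocks of law }q^{\otimes\ell}\text{ are distinct}\big).
\]
Among $b=\lceil40M\rceil$ blocks, the number of equal pairs has mean $\mu=\binom b2M^{-2}\ge b^2/(4M^2)$. Three blocks agree with probability at most $M^{-3}$, so its variance is at most $\mu+(b/M)^3$. By Chebyshev's inequality, the $b$ blocks are distinct with probability at most $4/40^2+16/40<1/2$.

Using disjoint groups of $b$ blocks, we obtain $\PP(|\Gamma|=j+1)\le2^{-\lfloor j/B\rfloor}$, where $B=b\ell$. With $J=\lceil B\log_2B\rceil$,
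\[
\E|\Gamma|\le J+\sum_{j\ge J}(j+1)2^{-\lfloor j/B\rfloor}=O(B\log B).
\]
Finally, in the stated regime $M=L^{\theta+o(1)}$, and $|X|/L$ converges in law to an exponential variable. This gives the assertions about the threshold.
\end{proof}

\subsection{Proof for the Partially Synthetic Case}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
If $u'(e)$ is the expected count of $e$ in a document from $p'$, then
\[
\KL(p'\|p)=\sum_eu'(e)\log\frac{p'(e)}{p(e)}.
\]
Condition on $p^{(m)}$, and let $\hat p$ be fitted to the $n$ new synthetic documents alone, with counts $c$. We first show that
\begin{equation}\label{eq:onestep}
\E\,\KL(\hat p\,\|\,p^{(m)})\le4d/n .
\end{equation}
By Lemma~\ref{lem:counts}, $n\,\KL(\hat p\|p^{(m)})=\sum_xc(x)\,\KL(\hat p_x\|p^{(m)}_x)$, where the subscript denotes the next-token law at $x$. A context with one possible edge contributes zero. Suppose that $x$ has $k\ge2$ possible edges, and condition on the number $H$ of documents that visit it. We may assume $H\geq1$.

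Label each visit by its outgoing edge and by whether it is the last visit of its document to $x$. By the Markov property, the labels form an i.i.d.\ sequence stopped at the $H$th label marked ``last''. By data processing, the contribution of $x$ is at most $c(x)$ times the divergence of the empirical label law from the true one. The chain rule splits this quantity into three terms.

Two terms concern the edges taken at last visits and at the other visits. Given $c(x)$, each is a sample size times the divergence of an empirical law of i.i.d.\ samples on at most $k$ symbols. Since $\KL\le\chi^2$, each has mean at most $k-1$.

The third term is $c(x)\,\KL(\mathrm{Ber}(H/c(x))\,\|\,\mathrm{Ber}(\theta))$, where $\theta$ is the probability of not returning to $x$. It vanishes if $\theta=1$. Otherwise it equals $H\,I(c(x)/H)$, where $I$ is the Cram\'er transform of the geometric law with parameter $\theta$, and $c(x)$ is a sum of $H$ independent variables with that law. By the two Chernoff bounds, this term exceeds $y$ with probability at most $2e^{-y}$. Its mean is therefore at most $2$.

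The three terms have total mean at most $2k\le4(k-1)$. Every synthetic document uses only edges of the real corpus, so summing over $x$ proves \eqref{eq:onestep}.

Now let $u_m$ be the vector of expected edge counts per document under $p^{(m)}$. Put $\hat u=c/n$ and $\alpha=n/(N+n)$. Lemma~\ref{lem:counts} gives $u_{m+1}=(1-\alpha)u_1+\alpha\hat u$. For nonnegative vectors $u$ supported on the edges of the real corpus, define
\[
F(u)=\sum_x\sum_{e\text{ leaving }x}u(e)\log\frac{u(e)}{u(x)\,p^{(1)}(e)},
\qquad u(x)=\sum_{e\text{ leaving }x}u(e).
\]
The function $F$ is convex by the log-sum inequality. Also $F(u_m)=\KL(p^{(m)}\|p^{(1)})$, so $F(u_1)=0$. Since $\E[\hat u\mid p^{(m)}]=u_m$,
\[
\E[F(\hat u)\mid p^{(m)}]=F(u_m)+\E[\KL(\hat p\|p^{(m)})\mid p^{(m)}]\le F(u_m)+4d/n .
\]
Convexity now gives $\E F(u_{m+1})\le\alpha\,(\E F(u_m)+4d/n)$. By induction,
\[
\E F(u_m)\le\frac\alpha{1-\alpha}\cdot\frac{4d}n=\frac{4d}N .\qedhere
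\]
\end{proof}

\end{document}
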